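# Distributions and Statistical Power of Signal-Detection Tests with Non-Identically Distributed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher Criticism, Berk–Jones and related goodness-of-fit tests combine $n$ input p-values to detect weak signals. Zhang, Jin and Wu calculated their finite-sample distributions, under arbitrary truncation, for i.i.d. inputs. This paper removes the assumption of identical distributions. For any independent inputs we give an exact expansion, with an explicit truncation error, whose first term is an i.i.d. probability. For arbitrary independent signals in Gaussian noise, at thresholds in the usual range, the expansion gives the distribution function within $e^{-L}$ in deterministic time $n^{O(1)}e^{O(\sqrt L)}$. If the signals have size $O(\sqrt{\log n})$, the error is relative in both tails. For $L\ge\log^3n$ the exponent improves to $\sqrt{L/\log L}$, which is optimal under the counting exponential time hypothesis. We also treat Gaussian factor models and all independent p-values with nonincreasing densities.

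## 1. Introduction

Higher Criticism (HC), the Berk–Jones test (B-J) and the $\phi$-divergence tests are asymptotically optimal for rare and weak signals [2, 3]. To plan a study, or to choose among these tests, one needs their distributions at the actual $n$. Zhang, Jin and Wu [1, Theorems 3.1–3.3] calculated them exactly for a general goodness-of-fit (GOF) family. Their calculation takes $O(n^2)$ operations when only the index is truncated and $O(n^3)$ in general.

That calculation requires i.i.d. inputs. In an association study, however, each marker has its own effect size and allele frequency. Even the basic model $X_i\sim N(\mu_i,1)$ with a given mean vector is outside its scope.

### 1.1. Limitations of existing methods

Exact methods are fast for i.i.d. inputs. Moscovich and Nadler [4] need $O(n^2\log n)$ operations for two boundaries, and Moscovich [5] needs $O(n^2)$ for one. For unequal distributions, the Bapat–Beg formula [6] is a sum of permanents. Known efficient calculations require either few distinct input distributions [7, 8] or few order statistics: the method of [9] takes about $n^{t+1}$ operations for $t$ of them. A GOF test can involve $n$ distributions and $n/2$ order statistics. For correlated Gaussian inputs, the calculations in [10, 11] are approximations, apart from special cases such as equal correlation.

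Randomized methods are more general, but accuracy is expensive. Simulation needs about $\varepsilon^{-2}$ draws for absolute error $\varepsilon$. A joint probability of order statistics is also a weighted count of common bases of two matroids, for which randomized schemes with relative error were found recently [12, 13]. Their cost is again polynomial in $1/\varepsilon$.

The closest analytical work is by Han and Niles-Weed [14] and Liang and Han [15]. They use the eigenvalues of an overlap matrix to bound the $\chi^2$ divergence between a shuffled independent sample and its i.i.d. counterpart. This divergence generally does not tend to zero, so it does not justify replacing one model by the other.

### 1.2. Contribution of this paper

The contribution has three parts. First, we extend the exact calculation to all independent inputs (Theorems 3.1 and 3.2). Second, we show that few terms of the resulting expansion are needed in the standard models. For Gaussian noise the cost is $n^{O(1)}\varepsilon^{-o(1)}$, so even the error $n^{-\log n}$ is reached in deterministic polynomial time (Theorem 3.3, the main result). Third, we show that the dependence on $\varepsilon$ is optimal under a standard complexity hypothesis (Theorem 3.5).

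Several tools come from earlier work. The overlap matrix and orthogonal expansion around the average law come from [14]. Our bound on eigenvalues near one parallels [15]. Relative error rests on Gurvits's capacity inequality [16] and the theory of Brändén and Huh [17]. Low-rank expansion [18], and scaling followed by truncation [19], have been used for permanents.

Section 2 formulates the problem, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. Problem Formulation and General Strategy

### 2.1. Background on the Gaussian Means Model

Write $\varphi$ and $\bar\Phi$ for the standard normal density and survival function. Our main model is
$$X_i=M_i+\sigma\xi_i,\qquad p_i=\bar\Phi(X_i)\ \text{ for all } i,\quad\text{or}\quad p_i=2\bar\Phi(|X_i|)\ \text{ for all } i.\tag{1}$$
Here $n\ge2$, $\sigma>0$ is fixed, $\xi_i\sim N(0,1)$, and all the $M_i$ and $\xi_i$ are independent. Each signal $M_i$ has its own arbitrary distribution. This covers fixed means, unequal variances bounded below, and normal mixtures with feature-specific parameters. In the rare and weak setting of [2], $|M_i|\le\sqrt{2\log n}$.

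### 2.2. Study Formulation

Let $p_1,\dots,p_n$ have continuous distributions. As in [1], consider
$$S_{n,\mathcal R}=\sup_{\mathcal R}f(i/n,p_{(i)}),\qquad \mathcal R=\{k_0\le i\le k_1\}\cap\{\alpha_0\le p_{(i)}\le\alpha_1\},$$
where $f(x,y)$ decreases in $y$ and $\sup\emptyset=-\infty$. HC has $f(x,y)=\sqrt n(x-y)/\sqrt{y(1-y)}$.

Fix a threshold $b$, and let $g(x,b)=\inf\{y\in(0,1):f(x,y)\le b\}$, with $\inf\emptyset=1$. The numbers $\alpha_0$, $\alpha_1$ and $g(k/n,b)$, $k_0\le k\le k_1$, cut $(0,1]$ into *cells*
$$I_j=(t_{j-1},t_j],\qquad 0=t_0<\dots<t_m=1,\qquad m\le n+3.$$
Let $Y_i$ be the index of the cell containing $p_i$. Put $\pi_{ij}=P(Y_i=j)$ and $\pi_i=(\pi_{i1},\dots,\pi_{im})$.

An *order event* has the form $E=\{Y_{(k)}\in J_k,\ 1\le k\le n\}$ with $J_k\subset\{1,\dots,m\}$. It is a *rectangle* if every $J_k$ is an interval. Up to a null set, $\{S_{n,\mathcal R}\le b\}$ is an order event, since it says that $p_{(k)}\notin[\alpha_0,\alpha_1\wedge g(k/n,b)]$ for $k_0\le k\le k_1$.

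The Gaussian results use the following condition, for a fixed $c\ge1$.

**(C)** The first and last cells have length at least $n^{-c}$, and every cell has length at least $2^{-n^c}$.

For example, take $\mathcal R=\{1\le i\le n/2\}$ and $b>0$. For HC, the equation $x=g+b\sqrt{g(1-g)/n}$ gives
$$t_j-t_{j-1}\ge\{(1+b)n\}^{-2},\tag{2}$$
so (C) holds for $b\le n^{O(1)}$. For B-J, $t_1\ge e^{-1-b^2/2}/n$ and $\partial g/\partial x\ge4g(1-g)$, so (C) holds for $b=O(\sqrt{\log n})$.

Running time means bit operations. We assume that the sets $J_k$ are given, and that the $t_j$ and $\pi_{ij}$ can be evaluated to $s$ digits in time polynomial in $n$ and $s$. The target error is $\varepsilon=e^{-L}$ with $L\ge2$. Constants $C$ may change from line to line and depend only on $c$ and $\sigma$, unless stated otherwise.

### 2.3. Calculation Strategy

For an order event $E\subset\{1,\dots,m\}^n$, define
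$$\Psi(q)=\sum_{y\in E}q_{y_1}\cdots q_{y_n}.$$
When $q$ is a probability vector, $\Psi(q)$ is the probability of $E$ for i.i.d. inputs. We express the probability for unequal inputs through derivatives of $\Psi$ at one point. The directions are chosen so that most derivatives contribute very little. The following notation is used throughout.

- **(N1)** An *envelope* is a pair $\tau\in[0,\infty)^m$, $V>0$, such that $\Psi(q)\le V\langle\tau,q\rangle^n$ for all $q\ge0$, and $\gamma_i:=\langle\tau,\pi_i\rangle>0$ for all $i$. Put $U=V\prod_i\gamma_i$. The *trivial envelope* has $\tau=(1,\dots,1)$ and $V=U=1$.

- **(N2)** Let $\tilde\pi_{ij}=\tau_j\pi_{ij}/\gamma_i$ and $w_j=\sum_i\tilde\pi_{ij}$. The overlap matrix
$$A_{ii'}=\sum_{j:\,w_j>0}\tilde\pi_{ij}\tilde\pi_{i'j}/w_j$$
is doubly stochastic and positive semidefinite. Its eigenvalues are $1=\lambda_0\ge\dots\ge\lambda_{n-1}\ge0$, and we put $\lambda_l=0$ for $l\ge n$. Choose orthogonal eigenvectors $(a_{il})_{i\le n}$ of squared length $n$, with $a_{i0}=1$. Put $\psi_l=n^{-1}\sum_ia_{il}\pi_i/\gamma_i$.

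- **(N3)** The index $\kappa=(\kappa_1,\dots,\kappa_{n-1})$ runs over nonnegative integer vectors with $\kappa_0:=n-\sum_{l\ge1}\kappa_l\ge0$. We write $[z^\kappa]$ for a coefficient and, with $0^0=1$,
$$\binom n\kappa=\frac{n!}{\prod_{l\ge0}\kappa_l!},\qquad\lambda^\kappa=\prod_{l\ge1}\lambda_l^{\kappa_l},\qquad\omega(\kappa)=\prod_{l\ge1}\binom{\kappa_l+2}2.$$

- **(N4)** For $0<\theta\le1$, let $Z(\theta)=\prod_{l\ge1}\min\{n+1,(1-\lambda_l^\theta)^{-1}\}^3$.

## 3. Analytical Results

### 3.1. Exact Calculation

The first theorem holds for all independent inputs and all domains $\mathcal R$.

**Theorem 3.1.** *Let the inputs be independent, let $E$ be an order event, and fix an envelope. With (N1)–(N3), define*
$$e_\kappa=[z^\kappa]\prod_{i=1}^n\Big(1+\sum_{l\ge1}a_{il}z_l\Big),\qquad d_\kappa=[z^\kappa]\,\Psi\Big(\psi_0+\sum_{l\ge1}z_l\psi_l\Big),$$
*and $T_\kappa=\binom n\kappa^{-1}e_\kappa d_\kappa\prod_i\gamma_i$. Then*
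$$P(E)=\sum_\kappa T_\kappa,\qquad |T_\kappa|\le U\,\omega(\kappa)\,\lambda^{\kappa/2}.$$
*If $E$ is a nonempty rectangle and all $\pi_{ij}>0$, there is an envelope with $U\le2P(E)$. For rational $\pi_{ij}$ it can be found in polynomial time.*

With the trivial envelope, $T_0$ is the i.i.d. probability under the average input distribution. If the inputs are i.i.d., then $\lambda_1=0$ and all other terms vanish. This recovers the case treated in [1].

### 3.2. Approximating the Distributions

We now keep only the terms for which $\lambda^\kappa$ is large.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $0<\delta,\theta\le1$, $\Lambda=\{\kappa:\lambda^\kappa\ge\delta\}$ and $\hat P=\sum_{\kappa\in\Lambda}T_\kappa$. Then $|\Lambda|\le Z(\theta)\delta^{-\theta}$, and*
$$|P(E)-\hat P|\le UZ(\theta)\,\delta^{1/2-\theta}\qquad\text{if }\theta\le1/2,\tag{3}$$
$$|P(E)-\hat P|^2\le Z(\theta)\,\delta^{1-\theta}\qquad\text{for the trivial envelope}.\tag{4}$$
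*Given the eigenvalues and eigenvectors, $\hat P$ takes $O(|\Lambda|^2n^2\log n)$ arithmetic operations.*

These error bounds can be computed for the inputs at hand. In model (1), $Z(\theta)$ can also be bounded uniformly over all signal distributions, which gives the main result.

**Theorem 3.3.** *Consider any GOF statistic $S_{n,\mathcal R}$ under model (1) and condition (C).*

*(a) A deterministic algorithm computes $P(S_{n,\mathcal R}\le b)$ with absolute error at most $e^{-L}$ in time*
$$n^C\exp\left(C\sqrt{\frac{L}{\log(e+L/\log^2n)}}\right).\tag{5}$$

*(b) If $|M_i|\le c\sqrt{\log n}$ for all $i$, then both $P(S_{n,\mathcal R}\le b)$ and $P(S_{n,\mathcal R}>b)$ can be computed with relative error at most $e^{-L}$ in time (5).*

*(c) If $P(|M_i|\le c)\ge1/2$ for all $i$, then $\exp(C\log^{2/3}n)$ terms give absolute error $n^{-c}$. After one eigendecomposition, they take $n^{2+o(1)}$ arithmetic operations.*

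Part (b) gives the type II error to many significant digits even when it is exponentially small. In part (c), the summation costs the same as the i.i.d. calculation up to a factor $n^{o(1)}$.

Conditioning on common factors turns correlated statistics into independent ones with unequal means. We therefore obtain p-values and power under factor dependence.

**Corollary 1.** *Let $X\sim N(\mu,\Gamma\Gamma^\top+\operatorname{diag}(\sigma_i^2))$, with rational parameters of polynomial length. Suppose that $\Gamma$ has $d$ columns, $\sigma_i\ge\sigma$ and $\operatorname{Var}X_i\le c$. Form the p-values as in (1), and assume (C). Then Theorem 3.3(a) holds with $C$ depending also on $d$.*

The next result needs only a shape constraint. It covers, for example, noncentral $\chi^2$ statistics and one-sided tests for positive shifts of log-concave noise.

**Theorem 3.4.** *Let the $p_i$ be independent with arbitrary nonincreasing densities. For any GOF statistic, $P(S_{n,\mathcal R}\le b)$ can be computed with absolute error $\varepsilon$ in deterministic time $\{n/(t_1\varepsilon)\}^C$, where $C$ is an absolute constant.*

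### 3.3. Limits of Calculation

For i.i.d. inputs, $L$ digits cost time polynomial in $n$ and $L$. The last theorem shows what prevents this for unequal inputs. The counting exponential time hypothesis (#ETH) asserts that counting the solutions of 3-CNF formulas takes time exponential in the number of variables.

**Theorem 3.5.** *Consider HC with $\mathcal R=\{1\le i\le n/2\}$ and $b=1$. In model (1), take $\sigma=1$, one-sided p-values, and finitely supported $M_i\in[0,1]$ with rational atoms and weights. Computing $P(S_{n,\mathcal R}\le b)$ within $e^{-L}$, with $L$ given in unary, is #P-hard. Under #ETH, no deterministic algorithm does this in time*
$$n^{O(1)}\exp\big(o(\sqrt{L/\log L})\big),$$
*even when $L\asymp n^2\log n$ and the input has polynomial length.*

For $L\ge\log^3n$, the bound (5) is $n^C\exp(C\sqrt{L/\log L})$. Its exponent therefore has the optimal order.

## 4. Discussion

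The i.i.d. calculation is the first term of an expansion that holds for all independent inputs. The overlap eigenvalues control how many further terms are needed.

Some limits remain. Without a model assumption the expansion can be exponentially long, and we do not give a deterministic polynomial-time scheme for all independent inputs. The constants in the exponents have not been optimized. The results are theoretical, and no numerical study is reported.

## Appendix A. Proofs

### A.1. Proofs of the Main Theorems

Let $\mathcal M(v_1,\dots,v_n)=\sum_{y\in E}\prod_iv_{i,y_i}$. This form is symmetric and multilinear. It satisfies $P(E)=\mathcal M(\pi_1,\dots,\pi_n)$ and $\Psi(q)=\mathcal M(q,\dots,q)$.

#### A.1.1. Proof of Theorem 3.1

Let $\mathcal M_\kappa$ be the value of $\mathcal M$ when $\kappa_l$ arguments equal $\psi_l$, for each $l\ge0$. Then $d_\kappa=\binom n\kappa\mathcal M_\kappa$. Orthogonality gives $\pi_i/\gamma_i=\sum_{l\ge0}a_{il}\psi_l$. Hence
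$$P(E)=\Big(\prod_i\gamma_i\Big)\sum_\kappa e_\kappa\mathcal M_\kappa=\sum_\kappa T_\kappa.$$

For $z=(z_0,\dots,z_{n-1})\in\mathbb C^n$, the AM–GM inequality gives
$$\Big|\prod_i\sum_la_{il}z_l\Big|\le\Big(\frac1n\sum_i\Big|\sum_la_{il}z_l\Big|^2\Big)^{n/2}=\Big(\sum_l|z_l|^2\Big)^{n/2}.$$
Next put $q=\sum_lz_l\psi_l$. We have $\sum_jw_j=n$, and $\tau_jq_j=0$ whenever $w_j=0$. By Cauchy–Schwarz,
$$\Big(\sum_j\tau_j|q_j|\Big)^2\le n\sum_{j:\,w_j>0}\frac{\tau_j^2|q_j|^2}{w_j}=\sum_l\lambda_l|z_l|^2.\tag{6}$$
Since $\Psi$ has nonnegative coefficients, the envelope gives $|\Psi(q)|\le V(\sum_l\lambda_l|z_l|^2)^{n/2}$. Applying Lemma 1 to both polynomials yields
$$e_\kappa^2\le\binom n\kappa\omega(\kappa),\qquad d_\kappa^2\le V^2\binom n\kappa\omega(\kappa)\lambda^\kappa.\tag{7}$$
These imply the bound on $T_\kappa$. The statement about rectangles is Lemma 3. ∎

#### A.1.2. Proof of Theorem 3.2

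For $0\le x\le1$ we have $\sum_{k=0}^n\binom{k+2}2x^k\le\min\{n+1,(1-x)^{-1}\}^3$. Therefore
$$\sum_\kappa\omega(\kappa)\lambda^{\theta\kappa}\le Z(\theta).$$
Each $\kappa\in\Lambda$ contributes at least $\delta^\theta$, which bounds $|\Lambda|$. Outside $\Lambda$ we have $\lambda^{\kappa/2}\le\delta^{1/2-\theta}\lambda^{\theta\kappa}$ for $\theta\le1/2$. This proves (3).

For (4), discard the cells of probability zero and put $\chi_l(j)=\psi_{lj}/\psi_{0j}$. By the equality in (6), the $\chi_l$ are orthogonal in $L^2(\psi_0)$ with squared norms $\lambda_l$. Hence the functions
$$h_\kappa(y)=[z^\kappa]\prod_i\Big(1+\sum_{l\ge1}z_l\chi_l(y_i)\Big)$$
are orthogonal in $L^2(\psi_0^{\otimes n})$ with squared norms $\binom n\kappa\lambda^\kappa$. Also $d_\kappa=\langle1_E,h_\kappa\rangle$. Cauchy–Schwarz and (7) give
$$\Big|\sum_{\kappa\notin\Lambda}T_\kappa\Big|^2\le\sum_{\kappa\notin\Lambda}e_\kappa^2\binom n\kappa^{-1}\lambda^\kappa\le\sum_{\kappa\notin\Lambda}\omega(\kappa)\lambda^\kappa\le Z(\theta)\delta^{1-\theta}.$$

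Finally, $\Lambda$ is closed under decreasing coordinates, so the monomials outside $\Lambda$ span an ideal of $\mathbb C[z_1,\dots,z_{n-1}]$. Evaluate the two polynomials of Theorem 3.1 in the quotient algebra. Each operation there costs $O(|\Lambda|^2)$, and Lemma 2 shows that $O(n^2\log n)$ operations suffice. ∎

#### A.1.3. Proof of Theorem 3.3

Divide $X_i$ and $M_i$ by $\sigma$. By (C), there is $R=C\sqrt{\log n}$ such that the cell index is constant on $(-\infty,-R)$ and on $(R,\infty)$. Enlarge $C$ so that $R\ge2$, $R^2\ge\log(n+1)$, and, in part (b), $|M_i|\le R$.

For $y\ge4$, take $\theta=1/y$ and $\delta=\{\varepsilon/(8Z(\theta))\}^4$. Theorem 3.2 gives error at most $U\varepsilon/8$, with
$$\log|\Lambda|\le\log\{Z(\theta)\delta^{-\theta}\}\le2\log Z(1/y)+4L/y+3.\tag{8}$$

(a) Use the trivial envelope. Put $\ell=\log(e+L/R^4)$ and $y=R^2+\sqrt{L\ell}$. By Lemma 5, the right side of (8) is at most
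$$C\Big(R^2+\frac y{\log(ey/R^2)}+\frac Ly\Big)\le C\big(R^2+\sqrt{L/\ell}\big).$$
For the last step, note that $y\le CR^2$ if $L\le R^4$, and $\log(ey/R^2)\ge\ell/2$ otherwise. Lemma 7 now gives (5), which absorbs any fixed power of $L$.

(b) Split $\{S_{n,\mathcal R}\le b\}$ according to the number of p-values below $\alpha_0$. Split $\{S_{n,\mathcal R}>b\}$ according to this number and the first index in $\mathcal R$ at which $f$ exceeds $b$. Each event becomes a disjoint union of at most $(n+1)^2$ rectangles.

By (C) and the bound on the signals, $\pi_{ij}\ge n^{-C}2^{-n^c}$. A rectangle is empty exactly when $\Psi(1,\dots,1)=0$. For each nonempty rectangle, use the envelope with $U\le2P(E)$. Lemma 5 holds for every $\tau$ in this case, so the argument for (a) applies and gives relative error. Summing over the rectangles preserves relative error.

(c) In the rescaled variables, every input density is at least $\frac12\min_{|\mu|\le c/\sigma}\varphi(x-\mu)$. Lemma 4 with $r=1$ gives $\lambda_1\le1-1/C$ for the trivial envelope. Take $y=4+\log^{1/3}n$. The last statement of Lemma 5 gives $\log Z(1/y)\le CR\sqrt y$. With $L=O(\log n)$, the bound (8) is at most $C\log^{2/3}n$. ∎

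#### A.1.4. Proof of Corollary 1

Write $X=\mu+\Gamma\xi_0+(\sigma_i\xi_i)_i$ with $\xi_0\sim N(0,I_d)$. Given $\xi_0=z$, this is model (1) with $M_i\sim N(\mu_i+(\Gamma z)_i,\sigma_i^2-\sigma^2)$.

The conditional density $p(z\mid x)$ of $\xi_0$ is Gaussian with covariance
$$\big(I+\Gamma^\top\operatorname{diag}(\sigma_i^{-2})\Gamma\big)^{-1}\succeq(Cn)^{-1}I.$$
Take $\Delta=(C'nL)^{-1/2}$ with $C'$ large. Poisson summation gives, uniformly in $x$,
$$\Big|\Delta^d\sum_{z\in\Delta\mathbb Z^d}p(z\mid x)-1\Big|\le\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-2\pi^2|k|^2/(Cn\Delta^2)}\le\varepsilon/4.$$
Multiply by the density of $X$ and integrate over $E$. It follows that $P(E)$ is within $\varepsilon/4$ of
$$\Delta^d\sum_{z\in\Delta\mathbb Z^d}\varphi(z_1)\cdots\varphi(z_d)\,P(E\mid\xi_0=z).$$
The weights sum to at most 2. Those with $\|z\|_\infty>C'\sqrt L$ sum to at most $\varepsilon/4$. Apply Theorem 3.3(a), with error $\varepsilon/8$, at the remaining $O((\sqrt nL)^d)$ nodes. ∎

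#### A.1.5. Proof of Theorem 3.4

Mix each input distribution with the uniform distribution, giving the latter weight $\varepsilon/(4n)$. This changes $P(E)$ by at most $\varepsilon/4$. Put $H=\log(4n/(t_1\varepsilon))$ and use the trivial envelope. Lemma 6 gives
$$\prod_{l\ge1}(1-\lambda_l)\ge t_1,\qquad\lambda_l\le(C_1H/l)^2.$$

Take $\theta=3/4$. Since $1-\lambda^\theta\ge\theta(1-\lambda)$, the indices $l\le2C_1H$ contribute $O(H)$ to $\log Z(\theta)$. The other indices contribute at most $C\sum_{l>2C_1H}(C_1H/l)^{3/2}=O(H)$.

Choose $\delta=\{\varepsilon^2/(16Z(\theta))\}^4$. Then (4) bounds the truncation error by $\varepsilon/4$, and $Z(\theta)\delta^{-\theta}=e^{O(H)}$. Lemma 7 completes the proof. ∎

#### A.1.6. Proof of Theorem 3.5

Let $W$ be a $k\times k$ matrix with entries in $\{-1,0,1\}$, $k\ge2$. Computing $\operatorname{per}W$ is #P-hard [21]. Under #ETH it cannot be done in time $e^{o(k)}$ [20, Theorem 1.3(i)]. We recover $\operatorname{per}W$ in polynomial time from polynomially many probabilities with $n=2k$ and $L=\lceil Ck^2\log k\rceil$. Since $\sqrt{L/\log L}=O(k)$, both claims follow.

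*Step 1: the permanent is a coefficient.* Here $m=k+1$ and $E=\{Y_{(r)}\ge r+1,\ r\le k\}$. Let $\mathbf e_j$ be the unit vectors of $\mathbb R^m$, and put
$$v_i(\zeta)=\sum_{j=1}^kW_{ij}\zeta^j\mathbf e_{j+1}\quad(i\le k),\qquad v_i(\zeta)=\mathbf e_{k+1}\quad(i>k).$$
Then $\mathcal M(v(\zeta))=\sum\prod_{i\le k}W_{ij_i}\zeta^{j_i}$, summed over $(j_1,\dots,j_k)\in\{1,\dots,k\}^k$ with $j_{(r)}\ge r$ for all $r$. Such a sequence has sum $k(k+1)/2$ exactly when it is a permutation. So $\operatorname{per}W$ is the coefficient of $\zeta^{k(k+1)/2}$.

The degree is at most $k^2$. By Fourier inversion, it suffices to find $\mathcal M(v(\zeta))$ within $1/4$ at each $(k^2+1)$th root of unity.

*Step 2: Gaussian cell vectors span $\mathbb R^m$.* Let $\pi(\mu)$ be the cell vector of $N(\mu,1)$. Its $j$th partial sum is $\bar\Phi(x_j-\mu)$, where $x_j=\bar\Phi^{-1}(t_j)$ for $j\le k$. By (2), the $x_j$ lie in $[0,C\sqrt{\log n}]$ and are at least $(2n)^{-2}$ apart.

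The derivatives of these partial sums at $\mu=s/k$, $0\le s<k$, form the matrix
$$\varphi(x_j-s/k)=\varphi(x_j)\,(e^{x_j/k})^s\,e^{-s^2/(2k^2)}.$$
This is a scaled Vandermonde matrix whose nodes are bounded and at least $n^{-C}$ apart. By Lagrange's formula, its inverse has norm at most $e^{Ck\log k}$. Replace the derivatives by difference quotients with a sufficiently small rational step $h=e^{-O(k\log k)}$. Each entry changes by at most $h$, so the norm of the inverse at most doubles.

These difference quotients span the vectors with zero sum, and $\pi(0)$ supplies the remaining direction. Thus every $v\in\mathbb R^m$ with $\|v\|_\infty\le1$ is a linear combination of the $2k$ vectors $\pi(s/k)$ and $\pi(s/k+h)$. The absolute values of its coefficients sum to at most $B=e^{Ck\log k}$.

*Step 3: interpolation.* Let $\pi_*$ be the average of those $2k$ vectors, and put $\eta=1/(8kB)$. For $|\zeta|=1$ and $u,u'\in[0,\eta]$, the vector
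$$q_i=\pi_*+u\operatorname{Re}v_i(\zeta)+u'\operatorname{Im}v_i(\zeta)$$
is a positive combination of the $2k$ vectors, with total mass in $[1/2,2]$. Hence $Q(u,u')=\mathcal M(q_1,\dots,q_n)$ is a probability of the required kind, times a known factor of at most $2^n$.

The polynomial $Q$ has degree at most $n$. Its homogeneous part of degree $n$ takes the value $\mathcal M(v(\zeta))$ at $(1,\sqrt{-1})$. Interpolate $Q$ on the grid $\{0,\eta/n,\dots,\eta\}^2$. By Lagrange's formula, errors grow by a factor of at most $(n/\eta)^{O(n)}=e^{O(k^2\log k)}$. So $O(k^2\log k)$ digits suffice for the probabilities, the rounded mixing weights and all intermediate calculations. ∎

### A.2. Fundamental Lemmas and Proofs

**Lemma 1.** *Let $G$ be a homogeneous polynomial of degree $n$ with $|G(z)|\le(\sum_{l=0}^{n-1}\rho_l|z_l|^2)^{n/2}$ on $\mathbb C^n$, where $\rho_0=1$ and $\rho_l\ge0$. Then*
$$\big|[z_0^{\kappa_0}z^\kappa]G\big|^2\le\binom n\kappa\omega(\kappa)\rho^\kappa.$$

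*Proof.* By continuity we may assume all $\rho_l>0$. Set $z_l=0$ when $\kappa_l=0$, and apply Cauchy's estimate on the circles $|z_l|^2=\kappa_l/(n\rho_l)$. The squared coefficient is at most
$$\frac{n^n\rho^\kappa}{\prod_{l\ge0}\kappa_l^{\kappa_l}}=\binom n\kappa\rho^\kappa\,\frac{\prod_{l\ge0}\beta(\kappa_l)}{\beta(n)},\qquad\beta(k)=\frac{k!\,e^k}{k^k}.$$
The sequence $\beta$ increases, so $\beta(\kappa_0)\le\beta(n)$. Also $\beta(0)=1$, and $\beta(k)\le e\sqrt k\le\binom{k+2}2$ for $k\ge1$. ∎

**Lemma 2.** *Over any commutative $\mathbb C$-algebra, $\Psi$ can be evaluated with $O(n^2\log n)$ additions and multiplications.*

*Proof.* We adapt the recursion of [4]. Put $Q_0(k)=1_{\{k=0\}}$ and
$$Q_j(k)=\sum_{k'}Q_{j-1}(k')\frac{q_j^{k-k'}}{(k-k')!},$$
where the sum is over $0\le k'\le k$ such that $j\in J_r$ for all $k'<r\le k$. Grouping the outcomes by their cell counts gives $\Psi(q)=n!\,Q_m(n)$.

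For fixed $j$, cut $\{0,\dots,n\}$ just before each $r$ with $j\notin J_r$. The recursion is a convolution within each piece. The fast Fourier transform therefore performs step $j$ in $O(n\log n)$ operations. ∎

**Lemma 3.** *If $E$ is a nonempty rectangle and $\pi_{\min}=\min\pi_{ij}>0$, there is an envelope with $U\le2P(E)$. For rational $\pi_{ij}$, a rational one can be found in polynomial time.*

*Proof.* A polynomial with nonnegative coefficients is *strongly log-concave* if it and all its iterated partial derivatives are zero or log-concave on the positive orthant. We use three known facts.

1. Let $\mathcal J$ be a nonempty set of nonnegative integer vectors with a common sum. Suppose that whenever $v,v'\in\mathcal J$ and $v_i>v_i'$, some $j$ has $v_j<v_j'$ and $v-\mathbf e_i+\mathbf e_j\in\mathcal J$. Then $\sum_{v\in\mathcal J}q^v/v!$ is strongly log-concave [17, Theorems 2.30 and 3.10].
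2. For homogeneous polynomials, nonnegative linear substitutions preserve strong log-concavity [17, Theorems 2.10 and 2.30].
3. If $F(x_1,\dots,x_n)$ is homogeneous of degree $n$ and strongly log-concave, then $\partial_1\cdots\partial_nF\ge n!\,n^{-n}\operatorname{Cap}F$, where $\operatorname{Cap}F=\inf_{x>0}F(x)/\prod_ix_i$ [16, Theorem 3.5].

For a rectangle, $\Psi(q)=n!\sum_{v\in\mathcal J}q^v/v!$, where $\mathcal J$ consists of the count vectors whose partial sums lie in given intervals. To check the exchange property, let $D_0,\dots,D_m$ be the partial sums of $v-v'$, so that $D_0=D_m=0$. If $D_i>0$, take the first $j>i$ with $D_j\le0$. Otherwise $D_{i-1}<0$, and we take the last $j<i$ with $D_{j-1}\ge0$. In both cases $v_j<v_j'$, and the partial sums of $v-\mathbf e_i+\mathbf e_j$ lie between those of $v$ and $v'$.

Thus $\Psi$ and $F(x)=\Psi(n^{-1}\sum_ix_i\pi_i)$ are strongly log-concave. Since $\partial_1\cdots\partial_nF=n!\,n^{-n}P(E)$, fact 3 gives $P(E)\ge\operatorname{Cap}F$.

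We have $F(x)\ge(\pi_{\min}\max_ix_i/n)^n\Psi(\mathbf 1)$ and $F(\mathbf 1)\le\Psi(\mathbf 1)$. On the hyperplane $\sum z_i=0$, the convex $n$-Lipschitz function $\log F(e^{z_1},\dots,e^{z_n})$ therefore has a minimizer with $\|z\|_\infty\le n\log(n/\pi_{\min})$. For rational data, the ellipsoid method [22] finds in polynomial time a rational $x>0$ with $F(x)/\prod_ix_i\le2\operatorname{Cap}F$.

For such an $x$, put
$$\bar q=n^{-1}\sum_ix_i\pi_i,\qquad V=\Psi(\bar q),\qquad\tau=\frac{\nabla\Psi(\bar q)}{nV}.$$
Since $\Psi$ is homogeneous and log-concave, $\Psi^{1/n}$ is concave. It lies below its tangent plane at $\bar q$, which is $V^{1/n}\langle\tau,q\rangle$. So $(\tau,V)$ is an envelope.

Euler's identity gives $n^{-1}\sum_ix_i\gamma_i=\langle\tau,\bar q\rangle=1$. By AM–GM, $\prod_ix_i\gamma_i\le1$. Hence $U\le F(x)/\prod_ix_i\le2P(E)$. ∎

For the next three lemmas, regard $h\in\mathbb R^m$ as a function that is constant on cells. We have $A=BB^\top$ with $B_{ij}=\tilde\pi_{ij}/\sqrt{w_j}$, omitting cells with $w_j=0$. Apart from zeros, the $\lambda_l$ are therefore the eigenvalues of the quadratic form
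$$\mathcal Q(h)=\sum_i\langle\tilde\pi_i,h\rangle^2\quad\text{relative to}\quad\|h\|_w^2=\sum_jw_jh_j^2.$$
By the min–max principle, $\lambda_r\le\eta$ if $\mathcal Q(h)\le\eta\|h\|_w^2$ on a subspace of codimension at most $r$.

**Lemma 4.** *Suppose each $\tilde\pi_i$ is the cell vector of a mixture of positive densities from a family $\mathcal U$. Let $\mathcal H\subset\mathbb R^m$ be a subspace of codimension at most $r$. Suppose that for every $u\in\mathcal U$ there is a function $\tilde u$ with*
$$\int h\tilde u=0\ \text{ for all }h\in\mathcal H,\qquad\int\frac{(u-\tilde u)^2}u\le\eta.$$
*Then $\lambda_r\le\eta$. If $0\le\tilde u\le u$, the second integral is at most $1-\int\tilde u$.*

*Proof.* For $h\in\mathcal H$, Cauchy–Schwarz gives $(\int hu)^2=(\int h(u-\tilde u))^2\le\eta\int h^2u$. Jensen's inequality extends this to mixtures, and summing over $i$ gives $\mathcal Q(h)\le\eta\|h\|_w^2$. The last claim follows from $(u-\tilde u)^2/u\le u-\tilde u$. ∎

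**Lemma 5.** *Let $X_i=M_i+\xi_i$. Suppose the cell index is constant on $(-\infty,-R)$ and on $(R,\infty)$, where $R\ge2$ and $R^2\ge\log(n+1)$. Assume either that $\tau=\mathbf 1$, or that $\tau\ge0$ is any nonzero vector and all $|M_i|\le R$. Define*
$$N(y)=\begin{cases}R\sqrt y,&1\le y\le R^2,\\ y/\log(ey/R^2),&y\ge R^2.\end{cases}$$
*Then $\log Z(1/y)\le C\{N(y)+R^2\}$ for $y\ge1$. If $\lambda_1$ is bounded away from one by a constant, the term $R^2$ can be dropped.*

*Proof.* Regard $\tau$ as a function of $x$ through the cell index, and put
$$\nu(dx)=\tau(x)\varphi(x)\,dx,\qquad K(\mu)=\log\int e^{\mu x}\,d\nu,\qquad u_\mu(x)=e^{\mu x-K(\mu)}.$$
Each $\tilde\pi_i$ comes from a mixture of the $\nu$-densities $u_\mu$, with $\mu$ in the support of $M_i$. The mean $K'(\mu)$ is increasing. Conditionally on either outer half-line, the law $u_\mu\,d\nu$ is a truncated $N(\mu,1)$. Hence
$$|K'(\mu)|\le R+|\mu|+1.\tag{9}$$

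In each use of Lemma 4 we require $h$ to vanish on both outer half-lines. This costs at most two linear conditions and leaves $\tilde u$ free there. When $\tau=\mathbf 1$ and $|\mu|>R$, we may take for $\tilde u$ the restriction of $u_\mu$ to these half-lines. Its error is at most $\bar\Phi(|\mu|-R)$.

*Step 1: eigenvalues near one.* Let $s\ge1$ be an integer. By (9), we can split $[-R,R]$ into at most $2s$ intervals $[\mu',\mu'']$ with
$$\mu''-\mu'\le2R/s,\qquad K'(\mu'')-K'(\mu')\le6R/s.$$
Since $\log u_\mu$ is concave in $\mu$, we have $u_\mu\ge\tilde u:=\min(u_{\mu'},u_{\mu''})$ on such an interval.

The Kullback–Leibler divergence between the endpoint laws is at most $(\mu''-\mu')(K'(\mu'')-K'(\mu'))\le12R^2/s^2$. The Bretagnolle–Huber inequality states that $\int\min(u,u')\ge\frac12e^{-\mathrm{KL}(u,u')}$ [23, Lemma 2.6]. Means with $|\mu|>R$ have error at most $1/2$. Lemma 4 gives
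$$1-\lambda_{2s+2}\ge\tfrac12e^{-12R^2/s^2}.\tag{10}$$

*Step 2: counting eigenvalues.* We claim that
$$\#\{l\ge1:\lambda_l>e^{-y}\}\le CN(y),\qquad y\ge1.\tag{11}$$
Means with $|\mu|>R+2\sqrt y$ already have error at most $e^{-2y}$, so only the others need attention. Taylor's theorem gives
$$\Big|1-e^{-v}\sum_{k<r}\frac{v^k}{k!}\Big|\le e^{\beta}(e\beta/r)^r\qquad(|v|\le\beta).\tag{12}$$

For integers $|s|\le R/\sqrt y+3$, put $\mu_s=s\sqrt y$ and
$$D_s=\big[K'(\mu_{s-1})-3\sqrt y,\ K'(\mu_{s+2})+3\sqrt y\big].$$
Let $\mu\in[\mu_s,\mu_{s+1}]$. Chernoff's bound with parameters $\pm\sqrt y$ shows that $u_\mu$ has mass at most $2e^{-3y}$ outside $D_s$. On $D_s$, $u_\mu$ is a multiple of $e^{\mu_sx}e^v$, where $v=(\mu-\mu_s)(x-\min D_s)$ and $|v|\le\beta_s:=\sqrt y\,|D_s|$. Note that $\beta_s\ge6y$.

Define $\tilde u$ on $D_s$ by keeping $r_s=\lceil e^2\beta_s\rceil$ Taylor terms of $e^v$, and set it to zero elsewhere. By (12), the error in Lemma 4 is at most $2e^{-3y}+e^{-12\beta_s}\le e^{-y}$. For fixed $s$, these functions $\tilde u$ span a space of dimension at most $r_s$. Telescoping the increments of $K'$ and using (9) gives
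$$\sum_sr_s\le C(R\sqrt y+y).$$
This proves (11) whenever $\rho:=y/R^2$ is at most a fixed constant.

For large $\rho$, expand $e^{\mu x}$ on $[-R,R]$ instead, and put $\tilde u=u_\mu$ outside. Here $|\mu x|\le\beta=3y/\sqrt\rho\le y$. With $r=\lceil8y/\log\rho\rceil$ we have $e\beta/r\le\rho^{-1/4}$, so the right side of (12) is at most $e^{-y}$. Only $r+2$ conditions on $h$ are needed. This proves (11).

*Step 3: summation.* Put $x_l=\log(1/\lambda_l)$ and $G(t)=-\log(1-e^{-t/y})$. Then $|G'(t)|\le t^{-1}e^{-t/(2y)}$, and so $G(x_l)\le G(x_l\vee1)+\log^+(1/x_l)$. Therefore
$$\tfrac13\log Z(1/y)\le\sum_{l\ge1}G(x_l\vee1)+\sum_{l\ge1}\min\{\log(n+1),\log^+(1/x_l)\}.$$
From the definition of $N$ we have $N(t)\le2N(y)\max\{\sqrt{t/y},t/y\}$. By (11), the first sum is at most
$$C\int_1^\infty N(t)\,e^{-t/(2y)}\frac{dt}t\le CN(y).$$

By (11), the second sum has at most $CR$ nonzero terms. The first three are each at most $R^2$. For $l\ge4$, the inequality $x_l\ge1-\lambda_l$ and (10) bound the $l$th term by $\log2+CR^2/l^2$. The second sum is thus at most $CR^2$. If $\lambda_1$ is bounded away from one, every term is bounded, and the sum is at most $CR\le CN(y)$. ∎

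**Lemma 6.** *Suppose the $p_i$ have nonincreasing densities, each at least $\varepsilon/(4n)$. Put $H=\log(4n/(t_1\varepsilon))$. For the trivial envelope, $\prod_{l\ge1}(1-\lambda_l)\ge t_1$ and $\lambda_l\le(CH/l)^2$ for $l\ge1$.*

*Proof.* Average each density over the cells. This gives nonincreasing step densities $u_i$ with the same $\pi_i$. Their sum $D$ equals $w_j/|I_j|$ on $I_j$ and satisfies $\varepsilon/4\le D\le n/t_1$.

Each $u_i$ is a mixture of the uniform laws on the intervals $(0,t_k)$. Let $\bar h_k$ and $\operatorname{Var}_k(h)$ be the mean and variance of $h$ under the $k$th of these laws. Adding one cell at a time gives
$$t_k\operatorname{Var}_k(h)=\sum_{j=2}^k|I_j|\frac{t_{j-1}}{t_j}(h_j-\bar h_{j-1})^2.$$
The variance under a mixture is at least the mixture of the variances. Summing over $i$ gives
$$\|h\|_w^2-\mathcal Q(h)\ge\sum_{j=2}^mw_j\frac{t_{j-1}}{t_j}(h_j-\bar h_{j-1})^2.$$

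On the hyperplane $h_1=0$, the map $h\mapsto(h_j-\bar h_{j-1})_{j\ge2}$ is triangular with unit diagonal. So the form on the left has determinant at least $\prod_{j\ge2}t_{j-1}/t_j=t_1$ there, relative to $\|h\|_w^2$. By eigenvalue interlacing, this determinant is at most $\prod_{l\ge1}(1-\lambda_l)$. This proves the first claim.

For the second claim, fix $0<\eta\le1$. Group the cells into runs on which $\lfloor\log_{1+\eta}t_j\rfloor$ and $\lfloor\log_{1+\eta}D\rfloor$ are both constant. By monotonicity there are at most $CH/\eta$ runs. Require $h$ to vanish on the first cell of each run, and to have Lebesgue integral zero on the rest of the run, which we call $J$. Then $|J|\le\eta\inf J$.

Let $o_i(J)=\max_Ju_i-\min_Ju_i$. By Cauchy–Schwarz,
$$\Big(\int hu_i\Big)^2\le\Big(\sum_Jo_i(J)|J|\Big)\Big(\sum_Jo_i(J)\int_Jh^2\Big).$$
The planar regions $(0,\inf J)\times(\min_Ju_i,\max_Ju_i)$ are disjoint and lie under the graph of $u_i$. So the first factor is at most $\eta$. Because all the $u_i$ are nonincreasing,
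$$\sum_io_i(J)=\max_JD-\min_JD\le\eta\min_JD.$$
Hence $\mathcal Q(h)\le\eta^2\|h\|_w^2$ on a subspace of codimension at most $CH/\eta$. Take $\eta=CH/l$ if this is at most one. Otherwise the claim is trivial. ∎

**Lemma 7.** *The truncations used for Theorems 3.3(a), 3.3(b) and 3.4 can be carried out in time polynomial in $n$, $L$, $1/\theta$ and $Z(\theta)\delta^{-\theta}$. Finite precision at most doubles the bound on the truncation error and adds at most $\varepsilon/4$. For Theorem 3.3(b), the added error is relative.*

*Proof.* Round each $\pi_i$ to a rational probability vector with $s$ digits, where $s$ is a sufficiently large polynomial in $n$, $L$ and $1/\theta$. This changes $P(E)$ by at most $n^C2^{-s}$. In part (b), $\log(1/\pi_{\min})$ is polynomially bounded, so the relative changes in $\pi_{ij}$, $\tilde\pi_{ij}$ and $P(E)$ are at most $2^{-s/2}$, for any $\tau$. Apply Theorems 3.1 and 3.2 to the rounded data. The envelope and $A$ are then rational.

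The function $v_iv_{i'}/\sum_rv_r$ has partial derivatives bounded by 2 on the positive orthant. By Weyl's inequality, rounding moves the eigenvalues by at most $2^{-s/3}$, with $\tau$ held fixed. Define $\Lambda$ using rational upper bounds in $[0,1]$ for the new eigenvalues, accurate to $2^{-s}$. The proof of Theorem 3.2 remains valid with upper bounds. Each term of $\log Z(\theta)$ is $3(n+1)$-Lipschitz in $\lambda_l^\theta$, so for large $s$ the value of $Z(\theta)$ grows by a factor of at most $3/2$.

An orthonormal eigenbasis of a rational symmetric matrix can be approximated in time polynomial in the input size and the number of digits. To do so, factor the characteristic polynomial, orthogonalize a kernel basis over $\mathbb Q(\lambda)$ for each root $\lambda$, and then approximate and normalize. Applying this to $A+n^{-1}\mathbf 1\mathbf 1^\top$ makes the constant vector a member of the basis.

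The sum $\hat P$ is a polynomial of degree at most $2n$ in the numbers $a_{il}$, which satisfy $|a_{il}|\le\sqrt n$. Its coefficients have total size at most $2^{\mathrm{poly}(n,s)}$. In part (b), also $P(E)\ge\pi_{\min}^n$. Polynomially many digits of the $a_{il}$ therefore suffice. Finally, run Lemma 2 with direct convolutions in exact rational arithmetic. All intermediate quantities have degree $O(n)$ in the rounded data, so their lengths remain polynomial. ∎
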